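Claude

*Autonomous unpublished manuscript*

RESEARCH

# Maximizing triplet or quartet agreement: the only symmetric, pooling-stable species tree method that is consistent in the absence of anomalies

## Abstract

**Background:** STELAR and ASTRAL search for a species tree that agrees with as many gene tree triplets or quartets as possible. Their consistency under the multi-species coalescent (MSC) rests on the absence of anomalous triplets and quartets. The same argument applies to many other methods, so it does not single out this criterion.

**Results:** We prove a converse for complete binary gene trees on any number of taxa. Consider a deterministic summary method with three properties:

- Pooling two datasets that yield the same tree yields that tree again.
- Its large-sample limit does not depend on the names of the taxa.
- Under any gene tree distribution with full support, it converges to the set of trees with no anomalous triplet whenever that set is nonempty. Ties are allowed.

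Every tree returned by such a method, on every input, maximizes triplet agreement. For unrooted trees the same holds with quartets. We do not assume that the method optimizes a score, or that it uses only triplet or quartet counts. Consequently, no polynomial-time method has all three properties unless P = NP.

Consistency under the MSC alone does not force triplet agreement. However, among label-invariant scores summed over genes, agreement is the only one, up to changes that do not affect the optimum, that attains the best worst-case tolerance to errors in the MSC triplet or quartet frequencies.

**Conclusions:** Up to tie-breaking, the exact versions of STELAR and ASTRAL are determined by one requirement on pooling data and two requirements on large samples.

**Keywords:** phylogenomics; summary methods; triplet consensus; quartet consensus; statistical consistency; axiomatic characterization

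## Background

Summary methods estimate a species tree from discordant gene trees. Under the MSC, the most probable gene tree can differ from the species tree, but this anomaly does not occur for rooted triplets [1] or unrooted quartets [2]. ASTRAL [3] exploits the second fact by maximizing quartet agreement. Islam *et al.* [4] introduced STELAR, which maximizes triplet agreement, and derived its consistency from the first fact. For the exact versions, these proofs use nothing else about the coalescent. This is why the quartet argument extends to gene duplication and loss [5] and to bounded random gene transfer [6].

There are many other ways to turn triplet frequencies into a consistent estimate, including dominant-triplet consensus [7, 8] and pseudo-likelihood [9]. They differ in how they settle conflicts among triplets. The experiments in [4] favour maximum agreement over two other triplet criteria, although maximizing agreement is NP-hard [10]. This raises two questions. Is there a mathematical reason to prefer this criterion? Could a tractable method have the same basic properties?

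The closest earlier results come from social choice. Young and Levenglick [11] characterized Kemeny's rule for rankings by neutrality, a pooling axiom known as reinforcement, and a Condorcet condition. Bartholdi, Tovey and Trick [12] deduced that these axioms force NP-hardness. Barthélemy and McMorris [13] characterized the median of trees under the symmetric difference of clusters, which corresponds to majority-rule consensus. Nehring and Pivato [14] characterized medians in general judgement aggregation, assuming continuity and an efficiency axiom that compares the sizes of majorities on different issues. Steel and Velasco [15] studied which axioms species tree methods can satisfy together. We know of no earlier characterization of the triplet or quartet criterion.

We give one in Theorem 0.1. Unlike the Condorcet condition of [11], our consistency requirement is asymptotic and says nothing when the most probable triplets cannot be fitted on one tree. We assume neither continuity nor any rule for comparing the margins of different triplets. The first step of the proof, from pooling to convex regions and separating hyperplanes, is Young's technique [16]. The main step is specific to trees: an induction over polytomies shows that conflicting triplets must be traded one for one.

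Theorem 0.9 gives a second characterization, for additive scores under the MSC with gene tree error. Robustness to bounded gene tree error was studied by Roch and Warnow [17]. Our formulation is modelled on the safety radius of distance methods [18, 19].

## Methods

We treat triplets and quartets together by regarding the root as an extra leaf.

### Definitions and notation

Let $\mathcal X$ be a set of $n$ taxa.

- In the *unrooted setting*, $n\ge4$, $L=\mathcal X$, and $\mathcal Q$ consists of all four-element subsets of $L$.
- In the *rooted setting*, $n\ge3$, $L=\mathcal X\cup\{\rho\}$, and $\mathcal Q$ consists of the four-element subsets containing $\rho$. The leaf $\rho$ marks the root, so the triplet $ab|c$ becomes $ab|c\rho$.

Let $\mathcal T$ be the set of unrooted binary trees on $L$. Trees are binary unless stated otherwise. We call the members of $\mathcal Q$ *quartets*. Each has three topologies, and $S|q$ is the one that $S$ induces on $q$. Put
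$$D(S,S')=\{q\in\mathcal Q: S|q\ne S'|q\}.$$
A *five-set* is a set of five leaves, required to contain $\rho$ in the rooted setting. Permutations act on $\mathcal X$ and fix $\rho$.

We use two standard facts.

- **(F1)** A tree $S$ refines a possibly non-binary tree $T$ if and only if it agrees with $T$ on every quartet that $T$ resolves [20]. In particular, a tree is determined by its topologies on $\mathcal Q$.
- **(F2)** An assignment of one topology to each quartet comes from a tree if and only if its restriction to every five-set does. See [21] for the unrooted setting and [22] for the rooted setting.

A *collection* $\mathcal G$ is a nonempty finite multiset of trees, viewed as a vector in $\mathbb N^{\mathcal T}$. Let $w_{\mathcal G}(\tau)$ count its members that display the topology $\tau$. The *agreement* of $S$ with $\mathcal G$ is
$$\sum_{q\in\mathcal Q}w_{\mathcal G}(S|q).$$
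Its set of maximizers is $\mathrm{Opt}(\mathcal G)$. These are the exact solutions of STELAR in the rooted setting and of ASTRAL in the unrooted setting.

A distribution $P$ on $\mathcal T$ is *positive* if every tree has positive probability, as under the MSC. A tree $S$ is *anomaly-free* for $P$ if, on every quartet $q$, no topology is strictly more probable than $S|q$.

### Problem definition

A *summary method* $F$ assigns a nonempty set $F(\mathcal G)\subseteq\mathcal T$ to each collection. It *converges to* $\mathcal A\subseteq\mathcal T$ under $P$ if $\Pr(F(\mathcal G_k)\subseteq\mathcal A)\to1$, where $\mathcal G_k$ consists of $k$ independent draws from $P$. We ask which methods have the following properties.

- **(A1) Pooling stability.** If $S\in F(\mathcal G)$ and $F(\mathcal H)=\{S\}$, then $F(\mathcal G+\mathcal H)=\{S\}$.
- **(A2) Symmetry.** If $F$ converges to $\{S\}$ under a positive $P$, then it converges to $\{\pi S\}$ under $\pi P$, for every permutation $\pi$.
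- **(A3) Consistency in the absence of anomalies.** If a positive $P$ has an anomaly-free tree, then $F$ converges under $P$ to the set of anomaly-free trees.

For a method that returns one tree, (A1) says that two datasets with the same answer keep that answer when combined. Property (A2) permits ties to be broken using taxon names.

**Theorem 0.1** *In either setting, if $F$ satisfies (A1)–(A3), then $F(\mathcal G)\subseteq\mathrm{Opt}(\mathcal G)$ for every collection $\mathcal G$. Conversely, (A1)–(A3) hold for the method that returns $\mathrm{Opt}(\mathcal G)$, and for the method that returns its first member in a fixed ordering of $\mathcal T$.*

*Proof of the converse* When $\mathrm{Opt}(\mathcal G)$ and $\mathrm{Opt}(\mathcal H)$ intersect, their intersection is $\mathrm{Opt}(\mathcal G+\mathcal H)$. This gives (A1) for both methods.

Both methods converge to the set of maximizers of expected agreement. If anomaly-free trees exist, they are exactly these maximizers, which gives (A3).

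If two trees have equal expected agreement under a positive $P$, their score difference is a nondegenerate random walk with mean zero. Each then beats the other with limiting probability $1/2$. So the methods converge to $\{S\}$ exactly when $S$ is the unique maximizer of expected agreement, which gives (A2). □

In the next four subsections, $F$ is a fixed method satisfying (A1)–(A3).

### Decision regions

Let $V$ be the space of real functions on quartet topologies, modulo functions that are constant on the three topologies of each quartet. Thus $V$ is a direct sum of planes, one per quartet. Let $e_\tau$ be the indicator of $\tau$, and put $e_S=\sum_q e_{S|q}$. Counting topologies defines a linear map $w:\mathbb R^{\mathcal T}\to V$ that sends the tree $S$ to $e_S$. Define
$$K_S=\{x\in V: x(S|q)\ge x(\tau)\text{ for every }q\text{ and every topology }\tau\text{ on }q\}.$$
Then $S$ is anomaly-free for $P$ exactly when $w(P)\in K_S$.

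**Lemma 0.2** *Every $x\in V$ is the image under $w$ of a vector with all entries positive.*

*Proof* By symmetry, the all-ones vector lies in $\ker w$. It therefore suffices to prove that $w$ is onto. We obtain $e_\tau-e_{\tau'}$ for any two topologies on one quartet.

In the rooted setting, subtract two trees that differ only inside a three-taxon clade. The unrooted case $n=4$ is immediate.

For unrooted $n\ge5$, attach a rooted tree on $\{a,b,c,d\}$ at a fixed place in a fixed tree on the other taxa. Add the four caterpillar rootings of $ab|cd$ and subtract its balanced rooting. This signed sum counts each rooted triplet on $\{a,b,c,d\}$ exactly once. Subtracting the corresponding sum for $ac|bd$ leaves $3(e_{ab|cd}-e_{ac|bd})$. □

**Lemma 0.3** *There are closed convex polyhedral cones $R_S$, for $S\in\mathcal T$, that cover $V$, have disjoint interiors, and satisfy the following.*

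1. *If $S\in F(\mathcal G)$, then $w(\mathcal G)\in R_S$.*
2. *If $x\in\bigcup_{S'}K_{S'}$, then $x\in R_S$ if and only if $x\in K_S$.*
3. *$R_{\pi S}=\pi R_S$ for every permutation $\pi$.*

*Proof* Let $E_S=\{\mathcal G:F(\mathcal G)=\{S\}\}$, and let $C_S\subseteq\mathbb R^{\mathcal T}$ be the closed convex cone that it generates. By (A1), $E_S$ is closed under addition.

If $P$ is positive and $w(P)$ is interior to $K_S$, then (A3) and the law of large numbers give $P\in C_S$. Hence $C_S$ has nonempty interior. By closure, it contains every positive vector whose image lies in $K_S$.

Suppose $S\in F(\mathcal G)$, and choose $\mathcal H\in E_S$. By (A1), $j\mathcal G+\mathcal H\in E_S$ for all $j$, so $\mathcal G\in C_S$. Thus the cones $C_S$ cover the nonnegative orthant.

A rational interior point of $C_S$ is a nonnegative combination of linearly independent members of $E_S$. The coefficients are rational, so a multiple of the point lies in $E_S$. If two cones had intersecting interiors, a common multiple would lie in two sets $E_S$. Their interiors are therefore disjoint. It follows that a collection interior to $C_S$ lies in no other cone, and so belongs to $E_S$.

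For $S\ne S'$, choose a nonzero linear functional $\phi_{S,S'}=-\phi_{S',S}$ that is nonnegative on $C_S$ and nonpositive on $C_{S'}$. The positive vectors of $\ker w$ lie in both cones and span $\ker w$. Hence $\phi_{S,S'}=\nu_{S,S'}\circ w$ for a nonzero functional $\nu_{S,S'}$ on $V$. Set
$$R_S=\{x:\nu_{S,S'}(x)\ge0\text{ for all }S'\ne S\}.$$
The part of $w^{-1}(R_S)$ in the nonnegative orthant contains $C_S$. Its interior points lie in no other $C_{S'}$, so it equals $C_S$. With Lemma 0.2, this gives the covering, the disjoint interiors, statement 1, and $K_S\subseteq R_S$.

For the rest of statement 2, let $x\in R_S\cap K_{S'}$. After scaling, $x=w(P)$ for a positive distribution $P\in C_S$. Choose a relatively open ball $B$ of distributions interior to $C_S$. By convexity, $P+k^{-1/2}(B-P)$ is interior to $C_S$. By the central limit theorem, $\mathcal G_k/k$ lies in this set with probability tending to a positive limit. On that event $F(\mathcal G_k)=\{S\}$. By (A3), $S$ is anomaly-free, so $x\in K_S$.

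Finally, $F$ converges to $\{S\}$ under every distribution $P$ interior to $C_S$. By (A2), $\pi P\in C_{\pi S}$. Taking closures, and applying the same argument to $\pi^{-1}$, gives statement 3. □

A *separator* of $(S,S')$ is a nonzero linear functional that is nonnegative on $R_S$ and nonpositive on $R_{S'}$. For $U\subseteq\mathcal Q$, the *hybrid* $S[U\leftarrow S']$ assigns $S'|q$ to $q\in U$ and $S|q$ to the other quartets. A hybrid need not be a tree.

**Lemma 0.4** *Let $S\ne S'$.*

1. *Every separator of $(S,S')$ has the form*
$$\nu(x)=\sum_{q\in D(S,S')}\lambda_q\,\bigl(x(S|q)-x(S'|q)\bigr),\qquad\lambda_q\ge0.\tag{1}$$
2. *If $x\in R_S$ and $x(S'|q)\ge x(S|q)$ for every $q$, then equality holds for every $q$.*
3. *Suppose $R_S\cap R_{S'}$ has codimension one, and let $U=\{q:\lambda_q>0\}$ in Eqn. 1. Then $S[U\leftarrow S']$ and $S'[U\leftarrow S]$ are trees.*

*Proof* (1) Restrict $\nu$ to the plane of $q$. It is nonnegative on the sector where $S|q$ is largest and nonpositive on the sector where $S'|q$ is largest. If the sectors coincide, the restriction is zero. Otherwise it vanishes on their common ray, which gives the stated form.

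(2) Let $h$ be the indicator of the topologies displayed by at least one of $S$ and $S'$. Then $h\in K_S$. For large $M$ we have $x+Mh\in R_S\cap K_{S'}$. Lemma 0.3(2) puts this vector in $K_S$, which forces the equalities.

(3) The set $\Phi=R_S\cap\ker\nu$ is a facet of $R_S$, so it is covered by the other cones. Those meeting $\Phi$ in smaller dimension cover a nowhere dense part of it. Hence $\Phi$ is covered by the closed cones $R_H$, with $H\neq S$, that meet it in its full dimension.

For such an $H$, a separator of $(S,H)$ is a positive multiple of $\nu$. By part 1, $H$ agrees with $S'$ on $U$. The vector $\sum_{q\notin U}e_{S|q}$ lies in $K_S\cap\Phi$, and so in one of these cones $R_H$. By Lemma 0.3(2) it lies in $K_H$, so $H$ agrees with $S$ outside $U$. Thus $H=S[U\leftarrow S']$. The other hybrid is handled in the same way. □

The coefficients in Eqn. 1 might depend on both trees, and some might vanish. We now determine enough of them.

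### Conflicts on five leaves

Fix two leaves $p,r$, called *poles*, one of which is $\rho$ in the rooted setting. A tree orders the other leaves by where they branch off the path from $p$ to $r$. Write $a<b$ if $a$ branches off earlier, $a\sim b$ if they branch off together, and $a\le b$ if either holds. The relations $a<b$, $a\sim b$ and $b<a$ correspond to the three topologies on $\{p,r,a,b\}$.

A *conflict* consists of two poles, three other leaves $a,b,c$, and three conditions
$$a\prec_1 b,\qquad b\prec_2 c,\qquad c\prec_3 a,$$
where each $\prec_i$ is $<$ or $\le$, and at least one is $<$. No tree satisfies all three. The conflict is *strict* if all three relations are $<$.

Let $q_i$ be the quartet on which condition $i$ depends. Let $\ell_i\in V$ be the indicator of the topologies on $q_i$ that satisfy it. A tree is of *class 1* if it satisfies conditions 1 and 3, and of *class 2* if it satisfies conditions 2 and 3. If two trees have different classes for some conflict, we say that its quartets $q_1$ and $q_2$ are *linked* for this pair of trees. The trees then differ on both quartets.

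**Lemma 0.5** *For any trees $S,S'$ and any five-set $Y$, the members of $D(S,S')$ contained in $Y$ are connected by links. Consequently, if $U\subseteq D(S,S')$ and both $S[U\leftarrow S']$ and $S'[U\leftarrow S]$ are trees, then no five-set contains both a member of $U$ and a member of $D(S,S')\setminus U$.*

*Proof* Restrict both trees to $Y$. Any three quartets in $Y$ have two leaves in common, which can serve as poles.

*Case 1: the trees agree on some quartet $q_3$ in $Y$.* Let $q_1,q_2$ be any two quartets on which they differ. Let $q_3$ compare $a$ with $c$, named so that $c\le a$, and let $b$ be the remaining leaf that is not a pole.

Suppose $c<a$. The trees compare $b$ with $c$ differently, so one has $b\le c$. Likewise one has $a\le b$. These cannot be the same tree, so the conflict $(a\le b,\ b\le c,\ c<a)$ gives the link.

Suppose $c\sim a$. Each tree compares $b$ with $a$ and with $c$ in the same way, and the two trees give different comparisons. One of the conflicts $(a<b,\ b\le c,\ c\le a)$ and $(a\le b,\ b<c,\ c\le a)$ gives the link.

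*Case 2: the trees differ on every quartet in $Y$.* Suppose the poles form a cherry in one tree. That tree ties the other three leaves, so the second tree orders them strictly, say $a<b<c$. The conflicts
$$(c\le a,\ a<b,\ b\le c)\quad\text{and}\quad(b<c,\ c\le a,\ a\le b)$$
connect the three quartets containing the poles.

In the unrooted setting, apply this to both cherries of $S$. The two sets of three quartets overlap and cover all five.

In the rooted setting, if both trees are caterpillars, their outgroups differ. Apply the observation to each outgroup together with $\rho$. The two sets overlap and cover all four quartets.

Otherwise we may assume $S=((a,b),(c,d))$. Every caterpillar shares a triplet with $S$, so after renaming $S'=((a,c),(b,d))$. With poles $a,\rho$, the conflict $(d\le b,\ b<c,\ c\le d)$ links $abd\rho$ with $abc\rho$. The permutations $(bc)$ and $(ac)(bd)$ preserve the pair $\{S,S'\}$. They give links from $abc\rho$ to $acd\rho$ and from $acd\rho$ to $bcd\rho$. This proves the first assertion.

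If the second assertion failed, some link would join a member of $U$ to a member of $D(S,S')\setminus U$. One of the two hybrids would then satisfy all three conditions of that conflict, which no tree can do. □

### Exchange rates

Let $T$ be a non-binary tree with one vertex $v$ of degree $m\ge4$ and all other internal vertices of degree three. Its binary refinements form a *family* $\mathcal F$ of *degree* $m$. The leaf sets of the branches at $v$ are its *blocks*. A quartet is unresolved in $T$ exactly when its leaves lie in four different blocks. A *subfamily* is a family whose defining tree refines $T$. Put
$$y_{\mathcal F}=\sum_{q\text{ resolved in }T}e_{T|q}.$$

Fix a conflict. A family is *active* if it contains trees of both classes. Then $q_1$ and $q_2$ are unresolved in $T$, so among $p,r,a,b,c$ only $a$ and $c$ can share a block. If they do, then $a\sim c$ throughout the family. A family that is active for a strict conflict therefore has degree at least five.

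For an active family and $t\in[0,1]$, put
$$z(t)=y_{\mathcal F}+\ell_3+\varepsilon\bigl(t\ell_1+(1-t)\ell_2\bigr).\tag{2}$$
The cones are polyhedral, so for all sufficiently small $\varepsilon>0$ the statement $z(t)\in R_S$ is independent of $\varepsilon$, simultaneously for all $S$ and $t$. When it holds, we say that $S$ *wins at $t$ in $\mathcal F$*.

The cone of a winner contains $y_{\mathcal F}+\ell_3$. By Lemma 0.3(2) and (F1), every winner belongs to $\mathcal F$ and satisfies condition 3. By Lemma 0.4(2), it is of class 1 or class 2.

We call $\mathcal F$ *sharp with rate $\theta$* if each of its class 1 trees wins exactly on $[\theta,1]$, and each of its class 2 trees wins exactly on $[0,\theta]$. Rate $1/2$ means that equal margins on $q_1$ and $q_2$ balance each other.

If $\mathcal F'$ is an active subfamily and $S\in\mathcal F'$, then $y_{\mathcal F'}-y_{\mathcal F}\in K_S$. This gives an inheritance rule.

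**(I)** If $S\in\mathcal F'$ wins at $t$ in $\mathcal F$, then it wins at $t$ in $\mathcal F'$. In particular, if both families are sharp, their rates are equal.

**Lemma 0.6** *Suppose an active family $\mathcal F$ of degree $m$ is not sharp. Then there are a nonempty open interval $J$ and active subfamilies $\mathcal F_1,\mathcal F_2$, each of degree at most $m-2$, such that for $i=1,2$ some tree of class $i$ wins in $\mathcal F_i$ at every $t\in J$.*

*Proof* By convexity, each tree wins on a closed interval. By Lemma 0.3(2), this interval contains 1 but not 0 for a class 1 tree of $\mathcal F$, and contains 0 but not 1 for a class 2 tree. Let $[\theta_1,1]$ and $[0,\theta_2]$ be the unions of these intervals over the two classes. Some tree wins at every $t$, so $\theta_1\le\theta_2$.

*The two unions overlap.* Suppose $\theta_1=\theta_2$. Take $t>\theta_1$ and any $S\in\mathcal F$ of class 1. For small $\eta>0$, the vector $z(t)+\eta e_S$ lies in a cone $R_H$ that also contains $z(t)$. Then $H$ is a class 1 tree of $\mathcal F$, so $z(t)$ gives the same value to $H|q$ and $S|q$ for every $q$. Lemma 0.4(2), applied to $z(t)+\eta e_S$, forces $H=S$. Thus $S$ wins on all of $[\theta_1,1]$. The same argument applies to class 2, so $\mathcal F$ is sharp. This contradiction shows that $\theta_1<\theta_2$.

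*Two hybrids are trees.* Choose $t\in(\theta_1,\theta_2)$ that is not an endpoint of any winning interval. The cones containing $z(t)$ cover a ball around it, and both classes occur among them. Finitely many subspaces of codimension at least two cannot disconnect a ball. Hence there are winners $S$ of class 1 and $S'$ of class 2 whose cones meet in codimension one. Both win on an open interval $J$ around $t$.

Their separator vanishes on $z(s)$ for every $s\in J$. By Eqns. 1 and 2,
$$s\lambda_{q_1}-(1-s)\lambda_{q_2}=0\quad\text{for all }s\in J,$$
so $\lambda_{q_1}=\lambda_{q_2}=0$. Let $U\neq\emptyset$ be the support of $\lambda$, and let $N=D(S,S')\setminus U$. Then $q_1,q_2\in N$. By Lemma 0.4(3), both hybrids are trees. By Lemma 0.5, no five-set contains members of both $U$ and $N$.

*Reducing the degree.* Put $H=S'[U\leftarrow S]$, so that $D(S,H)=N$. By (F1), $H\in\mathcal F$. Let $T^*$ be the strict consensus of $S$ and $H$, that is, the tree of their common splits. It arises from $T$ by expanding $v$ into vertices $u$ with
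$$\sum_u(\deg u-2)=m-2.\tag{3}$$

Choose $q\in U$. For every other leaf $x$, the five-set $q\cup\{x\}$ contains no member of $N$. So $S$ and $H$ induce the same tree on it, and $x$ attaches to the same edge of $S|q=H|q$ in both. Each of the two branching vertices of $S|q$ therefore defines the same tripartition of $L$ in $S$ and in $H$. These give two vertices of degree three in $T^*$. They are among the vertices in Eqn. 3, because $S$ and $S'$ differ on $q$, so its leaves lie in distinct blocks.

The quartets $q_1,q_2\in N$ are unresolved in $T^*$. They share three leaves, so they are unresolved at the same vertex $v'$. By Eqn. 3, $\deg v'\le m-2$.

Let $\mathcal F_1$ consist of the trees obtained from $S$ by resolving $v'$ in all possible ways. One of them resolves $v'$ as $H$ does. That tree agrees with $S'$ on $q_1$ and $q_2$, and with $S$ or $S'$ on $q_3$, so it is of class 2. Hence $\mathcal F_1$ is an active subfamily. By (I), $S$ wins in it throughout $J$. Exchanging the roles of $S$ and $S'$ gives $\mathcal F_2$. □

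**Lemma 0.7** *For every conflict, every active family is sharp with rate $1/2$.*

*Proof* By Lemma 0.6, active families of degree at most five are sharp. For a strict conflict, those of degree six are sharp as well.

We use two operations on active families.

- *Opening* a block with at least two leaves contracts the edge joining it to $v$. This splits the block in two and raises the degree by one. The old family is a subfamily of the new one.
- A block is *spare* if it contains none of $p,r,a,b,c$. *Absorbing* it makes it the sister of the block of $p$. This gives a subfamily of degree one less, which induces the same set of trees on the five leaves and so is active.

By (I), both operations preserve the rate whenever the two families are sharp.

*Step 1: strict conflicts, degree five.* If the block of $a$, $b$ or $c$ is not a single leaf, open it and absorb the resulting spare block. This passes through degree six, so the rate is preserved. By repeating, we may assume that $a,b,c$ are singleton blocks. The family is then invariant under the cycle $\pi=(a\,b\,c)$.

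The vector $x=y_{\mathcal F}+\eta(\ell_1+\ell_2+\ell_3)$ is fixed by $\pi$. For small $\eta>0$ it lies in $R_S$ for some $S\in\mathcal F$. Any two of the conditions can be satisfied in $\mathcal F$, so Lemma 0.4(2) shows that $S$ satisfies two. By Lemma 0.3(3), $x$ also lies in $R_{\pi S}$ and $R_{\pi^2S}$. One of these three trees has class 1 and another has class 2. For small $\varepsilon$, the cones of both contain
$$z(1/2)=\frac{\varepsilon}{2\eta}\,x+\Bigl(1-\frac{\varepsilon}{2\eta}\Bigr)y_{\mathcal F}+\Bigl(1-\frac\varepsilon2\Bigr)\ell_3 .$$
The rate is therefore $1/2$.

*Step 2: any conflict, degree five, with the five leaves in distinct blocks.* Let the rate be $\theta$. Choose $S,S'\in\mathcal F$ with orders $c<a<b$ and $b<c<a$. Both win at $\theta$.

Making all three conditions strict changes $z(\theta)$ by subtracting positive multiples of vectors $e_\tau$, where $\tau$ is a topology expressing a tie. Neither tree displays such a $\tau$, so $-e_\tau\in K_S\cap K_{S'}$. Hence both trees win at $\theta$ for the strict conflict. Step 1 gives $\theta=1/2$.

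*Step 3: degree at most five, with $a$ and $c$ in one block $B$.* Absorb the spare block, if there is one, to reach degree four. Now open $B$. If this separates $a$ from $c$, Step 2 applies. Otherwise absorb the new spare block, obtaining degree four with a smaller $B$. Induction on $|B|$ gives rate $1/2$.

*Step 4: degree $m\ge6$.* Use induction on $m$. If the family were not sharp, Lemma 0.6 would give two smaller families, both sharp with rate $1/2$. Every point of the open interval $J$ would then be both at least and at most $1/2$, which is impossible. So the family is sharp. It has a spare block, and absorbing that block shows that its rate is $1/2$. □

### Proof of the characterization

*Proof of Theorem 0.1* Fix $S\ne S'$. Join two members of $D(S,S')$ when they share three leaves, and let $D_1,\dots,D_h$ be the connected components. Put $H_j=S[D_j\leftarrow S']$.

All members of $D(S,S')$ in a five-set belong to one component. So on each five-set, $H_j$ coincides with $S$ or with $S'$. By (F2), $H_j$ is a tree.

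Take a separator of $(S,H_j)$, written as in Eqn. 1. Suppose $q_1$ and $q_2$ are linked for this pair. Apply Lemma 0.7 to the corresponding conflict and to the family $\mathcal T$, whose defining tree is the star. Both $S$ and $H_j$ win at $1/2$. The separator thus vanishes on $z(1/2)$, which gives $\lambda_{q_1}=\lambda_{q_2}$.

By Lemma 0.5, the set $D(S,H_j)=D_j$ is connected by links. So $\lambda$ is constant on $D_j$, and the constant is positive because separators are nonzero. Therefore
$$\sum_{q\in D_j}\bigl(x(S|q)-x(S'|q)\bigr)\ge0\qquad\text{for all }x\in R_S.$$
Summing over $j$ gives the same inequality with $\mathcal Q$ in place of $D_j$.

If $S\in F(\mathcal G)$, Lemma 0.3(1) allows us to take $x=w(\mathcal G)$. The agreement of $S$ is then at least that of every $S'$. □

### Running time analysis

Maximizing agreement with a collection of binary trees on a common taxon set is NP-hard in both settings [10]. As in [12], the characterization transfers this hardness to a whole class of methods.

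**Corollary 0.8** *Suppose a deterministic polynomial-time summary method returns one tree for each collection and satisfies (A2) and (A3) for every $n$. Unless P = NP, for infinitely many $n$ there are two collections for which it returns the same tree, while it returns a different tree for their union.*

*Proof* Otherwise (A1) holds for all but finitely many $n$. By Theorem 0.1, the method maximizes agreement for those $n$. Exhaustive search handles the others in polynomial time. □

The constrained searches of STELAR and ASTRAL, with a fixed tie-breaking order, satisfy (A2) and (A3), because under a positive distribution every tree eventually appears in the sample. By Theorem 0.1, they violate pooling stability for every $n$ at which the constraint excludes all optimal trees for some input.

## Results

### Tolerance to gene tree error under the MSC

For scores that are summed over genes, (A3) can be replaced by a requirement about perturbations of the MSC.

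An *additive score* is a function $s:\mathcal T\times\mathcal T\to\mathbb R$. Its method returns the trees $S$ that maximize $\sum_{G\in\mathcal G}s(G,S)$. The score is *label-invariant* if $s(\pi G,\pi S)=s(G,S)$ for every $\pi$.

Let $P_\sigma$ be the MSC distribution for a binary species tree $\sigma$, with one sample per species. The *bias* of a distribution $P$ relative to $\sigma$ is the largest total variation distance between the marginals of $P$ and $P_\sigma$ on a quartet.

Fix $f>0$ and put $g=1-e^{-f}$. A method is *$f$-tolerant* if it converges to the topology of $\sigma$ whenever all internal branches of $\sigma$ have length at least $f$ and the gene trees are drawn from a distribution with bias less than $g/2$.

**Theorem 0.9** *Fix $f>0$, in either setting. No summary method has this guarantee if bias equal to $g/2$ is also allowed. A label-invariant additive score is $f$-tolerant if and only if*
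$$s(G,S)=\alpha\,|\{q\in\mathcal Q:G|q=S|q\}|+\beta(G)\tag{4}$$
*for some $\alpha>0$ and some function $\beta$.*

*Proof* Under the MSC, a quartet with internal length $d\ge f$ has topology probabilities $1-\frac23e^{-d}$, $\frac13e^{-d}$ and $\frac13e^{-d}$ [1, 2]. The species topology leads by at least $g$, and a bias below $g/2$ leaves it strictly ahead. Thus every score of the form (4) is $f$-tolerant.

Let $S,S'$ differ by a nearest-neighbour interchange (NNI), and put $D=D(S,S')$. Form species trees $\sigma,\sigma'$ by giving the exchanged branch length $f$ and all other internal branches a large finite length. In the unrooted setting, place the root on a pendant edge. Let
$$P=\tfrac12(P_\sigma+P_{\sigma'}).$$
On quartets in $D$, this positive distribution is at distance exactly $g/2$ from both models. On all other quartets the distance is smaller, provided the long branches are long enough. No method can converge to both $S$ and $S'$ under $P$, which proves the first assertion.

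Now let $s$ be label-invariant and $f$-tolerant. Put $\Delta(G)=s(G,S)-s(G,S')$. Let $u\in\mathbb R^{\mathcal T}$ have zero marginals on every quartet in $D$. For small $|\eta|$, the vector $P+\eta u$ is a distribution with the distance properties just described.

Mixing $P+\eta u$ with any positive amount of $P_\sigma$ brings its bias relative to $\sigma$ below $g/2$. Tolerance and passage to the limit show that $\Delta$ has nonnegative mean under $P+\eta u$. Using $\sigma'$ shows that the mean is nonpositive. Hence $\mathbb E_P\Delta=0$, and $\Delta$ is orthogonal to every such $u$. By linear algebra, $\Delta$ is a sum of functions of the single topologies $G|q$, for $q\in D$.

Subtract from $s(G,S)$ its average over $S$, which only affects $\beta$. Since NNI moves connect $\mathcal T$, we can now write
$$s(G,S)=\kappa(S)+\sum_q h_{q,S}(G|q),$$
where each $h_{q,S}$ sums to zero over the three topologies. This representation is unique: averaging over $G$ determines $\kappa(S)$, and Lemma 0.2 determines the rest. By the previous paragraph, $h_{q,S}$ is unchanged by any NNI that preserves $S|q$.

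Such moves connect all trees with a given topology on $q$. Indeed, fix a leaf of $q$ and move the leaves outside $q$, one at a time in a fixed order, to be its sister. Each relocation is a sequence of NNI moves that preserve the topology on $q$, and the final tree depends only on that topology.

Thus $h_{q,S}$ depends only on $S|q$. Permutations act transitively on quartet topologies, and the stabilizer of one topology exchanges the other two on its quartet. Label invariance therefore gives
$$h_{q,S}(\tau)=\alpha\bigl(\mathbf 1[\tau=S|q]-\tfrac13\bigr)$$
for a single constant $\alpha$. The equation $\mathbb E_P\Delta=0$ now gives $\kappa(S)=\kappa(S')$ for NNI neighbours, so $\kappa$ is constant. Convergence under $P_\sigma$ requires $\alpha>0$. □

### Role of the assumptions

**Consistency under the MSC alone is not enough.** In the rooted setting, weight each triplet $ab|c$ of a gene tree by the number of edges between the most recent common ancestor of $a,b$ and that of $a,b,c$. Maximizing the weighted agreement satisfies (A1) and (A2).

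This method is also consistent under the MSC. Suppose the species tree displays $ab|c$. If $a$ and $b$ coalesce before reaching a population ancestral to $c$, the gene gives positive weight to $ab|c$. Otherwise the three lineages are exchangeable, and permuting them preserves the weight. So $ab|c$ has strictly the largest expected weight.

Now take four copies of $G_1=(((a,b),c),d)$ and five copies of $G_2=((a,d),(b,c))$. The unique maximizer of ordinary agreement is $G_2$. The weighted scores of $G_1$ and $G_2$ are 25 and 24, so the weighted method does not return $G_2$.

**Symmetry is needed when $|L|\ge5$.** Give the quartets fixed positive weights that are not all equal. Maximizing weighted agreement satisfies (A1) and (A3). Some strict conflict has unequal weights on $q_1$ and $q_2$. Take a large margin on condition 3, and nearly equal margins on conditions 1 and 2 that slightly favour the lighter quartet. Lemma 0.2 realizes such rational margins, up to scale, by a collection. On it, the weighted and unweighted optima belong to different classes.

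**Pooling stability is needed.** Properties (A2) and (A3) are unaffected by changing a method on finitely many inputs.

## Discussion and Conclusions

The usual consistency proof concerns distributions whose most probable triplets fit together on a tree. It gives no guidance on how to settle conflicts. Theorem 0.1 shows that adding symmetry and pooling stability settles every conflict, at every sample size: the method must maximize unweighted agreement. Other features of the gene tree topologies can then serve only to break ties. Corollary 0.8 shows that the computational difficulty of the criterion is shared by every method with these properties. Theorem 0.9 reaches the same criterion from optimal worst-case tolerance to error under the MSC.

These results do not say that agreement is the most accurate criterion under any particular model. A method designed for the MSC may do better by giving up (A3) or pooling stability. Methods that use branch lengths or support values have a richer input and are outside our setting.

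Two questions remain open. Property (A3) includes distributions with ties, such as those produced by hard polytomies, and Lemma 0.3(2) uses this. We do not know whether it suffices to require (A3) only when every quartet has a unique most probable topology. We have also assumed complete binary gene trees. With missing taxa or polytomies, a characterization would have to determine how gene trees with different amounts of information are weighted against each other.
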